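# ON THE COMPLEXITY OF NEWTON METHODS FOR SEMI-INFINITE MINIMAX PROBLEMS WITH SELF-CONCORDANT OR QUASI-SELF-CONCORDANT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many Newton steps are needed to minimize, to high accuracy, the maximum of a compact family of convex functions of $n$ variables with slowly varying Hessians. Suppose that the feasible set is convex and compact, with diameter $D$, and that each Hessian changes by a factor of at most $e^{Mr}$ over a distance $r$. Let $R=\max\{1,MD\}$. We show that a regularized Newton method with a centering step reaches relative accuracy $\varepsilon$ in $O(n\ln(2nR)+n\ln\ln(1/\varepsilon))$ iterations. An iteration evaluates the whole family, with two derivatives, at one point, and solves its subproblems exactly. No strong convexity, uniqueness, growth or complementarity condition is needed, and the bound does not depend on the index set.

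For nonnegative self-concordant functions with initial maximum at most $\Lambda$, the bound for absolute accuracy $\varepsilon$ is $O(n(\Lambda+\ln n+\ln\ln(1/\varepsilon)))$, provided that points outside the domain can be separated from it. Both bounds are optimal among deterministic methods, up to an absolute constant, when $n$ is even, $R\ge15\sqrt n$ (respectively $\Lambda\ge102$), and $\varepsilon$ is sufficiently small.

## KEY WORDS

Newton's method, semi-infinite minimax problems, self-concordance, superlinear convergence, oracle complexity.

## 1. INTRODUCTION

This paper has two aims. One is to construct a Newton method for a class of convex semi-infinite minimax problems whose superlinear convergence is guaranteed by a global bound in which no modulus of convexity or of growth appears. The other is to show that, at high accuracy, no deterministic method has a substantially better bound.

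Polak, Mayne and Higgins [18] extended Newton's method to the minimization of

$$\psi(x)=\max_{t\in T}\phi(x,t) \tag{1.1}$$

by replacing each $\phi(\cdot,t)$ with its second order Taylor polynomial and keeping the maximum. By comparing function values, they proved convergence of order 3/2 with no assumption on the set of maximizers. They required the Hessians to be bounded below by $mI$, $m>0$, and to have a Lipschitz constant $L$. Their estimate takes effect at a distance of order $m/L$ from the solution. Their method is invariant under linear changes of variables, but these constants are not.

For a single function, this discrepancy was removed by Nesterov and Nemirovskii [16]. If $\phi\ge0$ is self-concordant and $\phi(x_0)\le\Lambda$, then the damped Newton method reaches accuracy $\varepsilon$ in

$$O(\Lambda+\ln\ln(1/\varepsilon)) \tag{1.2}$$

steps, however badly conditioned $\phi$ may be. It is natural to ask what becomes of (1.2) for the function (1.1).

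The earlier results on minimax problems that we know are of two kinds. Those of the first kind give superlinear convergence near a solution at which a growth or curvature condition holds. Besides [18], they include the quadratically constrained methods in [1, 8], the higher order cutting plane method in [10], which uses a weaker oracle, and the semismooth Newton method in [9]. Their neighborhoods of fast convergence depend on the constant in that condition.

Those of the second kind are global, but give at best linear convergence. Cutting plane methods need $O(n\ln(1/\varepsilon))$ evaluations for any convex function [15]. Interior point bounds are also proportional to $\ln(1/\varepsilon)$ [16]. Doikov and Nesterov [7] regularize each Taylor polynomial inside the maximum, in the manner of [17], and obtain sublinear rates in the convex case and linear rates under uniform convexity. For a single function whose Hessian varies slowly, global linear rates without strong convexity are given in [5, 6, 13].

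We consider convex functions which are quasi-self-concordant in the sense of Bach [3], on a compact convex set. This class contains the problems of [18], restricted to a ball, as well as worst case logistic regression and semi-infinite geometric programming. Our results are as follows.

*(i)* With $R$ as in the abstract, $O(n\ln(2nR)+n\ln\ln(1/\varepsilon))$ Newton steps give relative accuracy $\varepsilon$. The Hessians may be singular, the solution need not be unique, and $\psi$ may be arbitrarily flat. The same bound holds for approximately feasible solutions of constrained problems, with no constraint qualification.

*(ii)* For nonnegative self-concordant functions, (1.2) becomes $O(n(\Lambda+\ln n+\ln\ln(1/\varepsilon)))$.

*(iii)* In the ranges stated in the abstract, both bounds are optimal for deterministic methods. Thus, at high accuracy, the complexity of the minimax problem is $n$ times the expression (1.2). The lower bounds for a single function in [2, 15] have no such factor.

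We count evaluations and Newton subproblems, and not the arithmetic spent on the subproblems. Our algorithms are therefore *conceptual* in the sense of [18].

The difficulty is that every $\phi(\cdot,t)$ contributes its own approximation error, while curvature is supplied only by an average of the Hessians, which changes from step to step. We use the value comparison of [18] to show that a Newton step still makes a superlinear gain in *one* direction, at one of a doubly exponential sequence of scales. A volume argument shows that each scale occurs only $O(n)$ times. Volumes at doubly exponential scales were used in [14], and centers of gravity of thickened sets in [11], for problems of online learning.

Section 2 treats a local method and Section 3 a global one. Section 4 deals with self-concordant functions, Section 5 proves the lower bounds, and Section 6 contains concluding remarks.

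## 2. THE LOCAL NEWTON METHOD

Our problem is

$$\mathbf P:\quad \min_{x\in X}\psi(x), \tag{2.1}$$

with $\psi$ as in (1.1). We write $\|\cdot\|$ for a Euclidean norm, $B$ for its closed unit ball, and $\|d\|_A^2\triangleq\langle d,Ad\rangle$ for $A\succeq0$.

**Assumption 2.1:**

*(i)* $X\subset\mathbb R^n$ is convex and compact, with nonempty interior and diameter at most $D$, and $T$ is a compact metric space.

*(ii)* Each $\phi(\cdot,t)$ is convex on $X$ and twice continuously differentiable near $X$. For each $x\in X$, the functions $\phi(x,\cdot)$, $\nabla_x\phi(x,\cdot)$ and $\phi_{xx}(x,\cdot)$ are continuous. The function $\psi$ is bounded on $X$.

*(iii)* There is an $M>0$ such that

$$\phi_{xx}(y,t)\preceq e^{M\|y-x\|}\phi_{xx}(x,t),\quad\forall x,y\in X,\ \forall t\in T. \tag{2.2}$$

**Comment 2.1:** Inequality (2.2) is quasi-self-concordance. It holds for convex quadratics with any $M$, for $e^{\langle a,x\rangle+b}$ and $\ln(1+e^{\langle a,x\rangle+b})$ with $M=\|a\|$, and for $\ln\sum_l e^{\langle a_l,x\rangle+b_l}$ with $M=2\max_l\|a_l\|$. It is preserved by nonnegative linear combinations, whatever the size of the coefficients. Under the hypotheses of [18] it holds with $M=L/m$. □

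Let $x^*$ be any solution of $\mathbf P$, and let

$$\psi^*\triangleq\psi(x^*),\qquad V\triangleq\sup_X\psi-\psi^*,\qquad R\triangleq\max\{1,MD\}.$$

A point $z\in X$ has *relative accuracy* $\varepsilon$ if $\psi(z)-\psi^*\le\varepsilon V$. An *evaluation* at $x$ returns the three functions of $t$ listed in *(ii)*. In Sections 2 and 3 we scale the norm so that $M=1$. The diameter of $X$ is then at most $R$.

Let $\kappa\triangleq n^{3/2}$. Given $x\in X$, we define

$$c(h,t)\triangleq\|\phi_{xx}(x,t)^{1/3}h\|^3, \tag{2.3a}$$

$$\hat\phi(h,t)\triangleq\phi(x,t)+\langle\nabla_x\phi(x,t),h\rangle+\tfrac12\langle h,\phi_{xx}(x,t)h\rangle+\kappa\,c(h,t). \tag{2.3b}$$

Without its last term, this is the model of [18]. The cube root makes that term proportional to $\phi(\cdot,t)$ when the latter is multiplied by a positive constant.

A *Newton step of radius* $\rho\in(0,1/2]$ at $x$ is a minimizer $h$ of the convex problem

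$$v\triangleq\min\Big\{\max_{t\in T}\hat\phi(h,t)\ \Big|\ x+h\in X,\ \|h\|\le\rho\Big\}. \tag{2.4a}$$

Put $z\triangleq x+h$. The optimality conditions for (2.4a) and Caratheodory's Theorem provide two multipliers. The first is a probability measure $\mu$, supported on finitely many $t$ with $\hat\phi(h,t)=v$. The second is a number $\nu\ge0$, which is zero unless $\|h\|=\rho$. With $\mathcal L\triangleq\int\hat\phi(\cdot,t)\,d\mu$, they satisfy

$$\langle\nabla\mathcal L(h)+\nu h,\,y-z\rangle\ge0,\quad\forall y\in X. \tag{2.4b}$$

We associate with the step the quantities

$$H\triangleq\int\phi_{xx}(x,t)\,d\mu,\qquad E\triangleq\int c(h,t)\,d\mu. \tag{2.4c}$$

A subscript $i$ will indicate that $x=x_i$.

**Algorithm 2.1 (Local Newton Method).**

*Data:* $x_0\in X$.

*Step 0:* Set $i=0$.

*Step 1:* Compute a Newton step of radius $1/2$ at $x_i$, and set $x_{i+1}=z_i$.

*Step 2:* Increase $i$ by one and return to Step 1. □

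The analysis rests on four lemmas, which will also serve for the global method. Assumption 2.1 is in force in all of them.

**Lemma 2.1:** If $x,x+h\in X$ and $\|h\|\le1$, then for all $t\in T$,

$$\phi(x+h,t)\le\hat\phi(h,t)\le\phi(x+h,t)+2\kappa\,c(h,t). \tag{2.5a}$$

Furthermore, let $a_1,\dots,a_n$ be orthonormal eigenvectors of $A=\phi_{xx}(x,t)$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Then for all $d\in\mathbb R^n$,

$$c(d,t)\le\|d\|\,\|d\|_A^2,\qquad c(d,t)\le\sqrt n\sum_l\lambda_l|\langle a_l,d\rangle|^3. \tag{2.5b}$$

**Proof:** Since $c(d,t)^{2/3}=\sum_l\lambda_l^{2/3}\langle a_l,d\rangle^2$, both parts of (2.5b) follow from Hölder's inequality.

Mollification preserves (2.2) on compact subsets of the interior of $X$. By continuity, it therefore suffices to prove (2.5a) for interior points and for $\phi(\cdot,t)$ of class $C^3$. Let $\Theta$ be its third derivative at a point $y\in[x,x+h]$. Differentiation of (2.2) gives $|\Theta[u,d,d]|\le\|u\|\langle d,\phi_{xx}(y,t)d\rangle\le e\|u\|\|d\|_A^2$. By polarization,

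$$|\Theta[u,d,d']|\le e\|u\|\,\|d\|_A\|d'\|_A .$$

Because $\Theta$ is symmetric, $|\Theta[a_j,a_k,a_l]|$ is bounded by each of $e\sqrt{\lambda_k\lambda_l}$, $e\sqrt{\lambda_j\lambda_l}$ and $e\sqrt{\lambda_j\lambda_k}$. Hence it is bounded by their geometric mean $e(\lambda_j\lambda_k\lambda_l)^{1/3}$, and

$$|\Theta[h,h,h]|\le e\Big(\sum_l\lambda_l^{1/3}|\langle a_l,h\rangle|\Big)^3\le e\,\kappa\,c(h,t).$$

Since $e/6<1$, Taylor's formula gives (2.5a). □

**Lemma 2.2:** Every Newton step satisfies

$$\psi^*\le\psi(z)\le v\le\psi(x),\qquad\|h\|_H^2\le2(\psi(x)-\psi^*). \tag{2.6a}$$

If $y\in X$, $\theta\in(0,1]$ and $\theta\|y-z\|\le1/(32\kappa)$, then

$$\theta(v-\psi(y))+\frac{\theta^2}{4}\|y-z\|_H^2\le8\kappa E+\theta\nu\langle h,y-z\rangle. \tag{2.6b}$$

**Proof:** The first part of (2.6a) follows from (2.5a) and from the feasibility of $h=0$ in (2.4a). Since $c(\cdot,t)$ is convex, (2.4b) implies that whenever $z+d\in X$,

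$$\mathcal L(h+d)\ge v-\nu\langle h,d\rangle+\tfrac12\|d\|_H^2. \tag{2.7a}$$

Taking $d=-h$ and using $\mathcal L(0)\le\psi(x)$, we obtain the second part of (2.6a).

Now take $d=\theta(y-z)$, so that $\|h+d\|\le1$. By convexity, $\psi(z+d)\le(1-\theta)v+\theta\psi(y)$. Also $c(h+d,t)\le4c(h,t)+4c(d,t)$. Hence Lemma 2.1 gives

$$\mathcal L(h+d)\le(1-\theta)v+\theta\psi(y)+8\kappa E+8\kappa\|d\|\,\|d\|_H^2. \tag{2.7b}$$

Since $8\kappa\|d\|\le1/4$, (2.6b) follows from (2.7a) and (2.7b). □

The next lemma identifies the direction in which a step gains.

**Lemma 2.3:** Suppose that a Newton step has $E>0$ and $\|h\|\le\sigma\le(8n)^{-8}$. Then there are an integer $j\ge0$ and a vector $b$ such that, with $s=\sigma^{2^j}$,

$$\langle b,h\rangle=1,\qquad\|b\|\le s^{-2},\qquad E\langle b,d\rangle^2\le s^{3/4}\|d\|_H^2,\quad\forall d\in\mathbb R^n. \tag{2.8}$$

**Proof:** For each $t$ in the support of $\mu$, place the mass $\mu(\{t\})\lambda_l$ at each eigenvector $a_l$ of $\phi_{xx}(x,t)$. This defines a finitely supported measure $\pi$ on the unit sphere. By (2.4c) and (2.5b),

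$$\|d\|_H^2=\int\langle a,d\rangle^2d\pi,\qquad E\le\sqrt n\int|\langle a,h\rangle|^3d\pi .$$

The sets $A_j\triangleq\{a\mid\sigma^{2^{j+1}}<|\langle a,h\rangle|\le\sigma^{2^j}\}$ partition the unit vectors with $\langle a,h\rangle\ne0$. Hence some $A_j$ carries at least the fraction $2^{-j-1}$ of the last integral. For this $j$, let $I\triangleq\int_{A_j}\langle a,h\rangle^2d\pi$. Then

$$0<E\le\sqrt n\,2^{j+1}sI\le s^{3/4}I,$$

because $s^{-1/4}\ge(64n^2)^{2^j}$. Define $b\triangleq I^{-1}\int_{A_j}\langle a,h\rangle a\,d\pi$. Then $\langle b,h\rangle=1$. On $A_j$ we have $|\langle a,h\rangle|\le s^{-2}\langle a,h\rangle^2$, so $\|b\|\le s^{-2}$. Finally, the Cauchy–Schwarz inequality gives $\langle b,d\rangle^2\le\|d\|_H^2/I$. □

We fix one such $j$ for each step, and call $s$ the *scale* of the step. Consider any sequence $\{x_i\}$ in $\mathbb R^n$. We say that the index $i$ is *contracting* if a Newton step with $E_i>0$ and $\|h_i\|\le\sigma$ is computed at $x_i\in X$, and if its scale $s$ satisfies

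$$v_i-\psi^*\le s^{-1/4}E_i, \tag{2.9a}$$

$$\|y-z_i\|_{H_i}^2\le s^{-1/4}E_i,\quad\forall y\in\{x^*,x_{i+1},x_{i+2},\dots\}. \tag{2.9b}$$

**Lemma 2.4:** Suppose that $\sigma\le(8n)^{-8}$, that $\|x_i-x^*\|\le\sigma^{-1/4}$ for all $i$, and that $J\ge0$ is an integer. Then every set of more than $20nJ$ contracting indices contains an $i$ such that

$$v_i-\psi^*\le2^{-2^J}(\psi(x_i)-\psi^*). \tag{2.10}$$

**Proof:** We first show that at most $20n$ contracting indices have a given scale $s$. Take $N$ such indices, in increasing order. Let $e_1,\dots,e_N$ be the corresponding errors $x_i-x^*$, and let $b_1,\dots,b_N$ be the vectors of Lemma 2.3. By (2.8), we have $|\langle b,y-z_i\rangle|\le s^{1/4}$ for every $y$ in (2.9b). Consequently,

$$|\langle b_k,e_k\rangle|\ge1-s^{1/4}\ge\tfrac12,\qquad|\langle b_k,e_l\rangle|\le2s^{1/4}\quad\text{for }l>k.$$

For $1\le k\le N+1$, let $C_k$ be the convex hull of the ball $s^{9/4}B$ and the points $\pm e_l$, $l\ge k$. Then $C_{k+1}\subset C_k$, and $|\langle b_k,\cdot\rangle|\le2s^{1/4}$ on $C_{k+1}$.

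Let $S$ be the $(n-1)$-dimensional volume of the section $C_k\cap b_k^\perp$. Since $C_k$ is symmetric, Brunn's Theorem [4] shows that no parallel section is larger. Hence $\operatorname{vol}C_{k+1}\le4s^{1/4}S/\|b_k\|$. On the other hand, $C_k$ contains the two cones over this section with vertices $\pm e_k$, so that $\operatorname{vol}C_k\ge S/(n\|b_k\|)$. Therefore

$$\operatorname{vol}C_{k+1}\le4ns^{1/4}\operatorname{vol}C_k\le s^{1/8}\operatorname{vol}C_k .$$

Since $s^{9/4}B=C_{N+1}\subset C_1\subset s^{-1/4}B$, it follows that $s^{5n/2}\le s^{N/8}$, that is, $N\le20n$.

Among more than $20nJ$ contracting indices, one must therefore have a scale $s\le\sigma^{2^J}$. For this index, (2.9a), (2.8) with $d=h_i$, and (2.6a) give

$$v_i-\psi^*\le s^{1/2}\|h_i\|_{H_i}^2\le2s^{1/2}(\psi(x_i)-\psi^*).$$

Since $\sigma\le2^{-24}$, this implies (2.10). □

**Theorem 2.1:** Suppose that Assumption 2.1 holds with $M=1$, and that the level set $\{x\in X\mid\psi(x)\le\psi(x_0)\}$ has diameter at most $(8n)^{-8}$. Then for all integers $J\ge0$ and $k>20nJ$, the iterates of Algorithm 2.1 satisfy

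$$\psi(x_k)-\psi^*\le2^{-2^J}(\psi(x_0)-\psi^*). \tag{2.11}$$

**Proof:** Let $\sigma=(8n)^{-8}$. By (2.6a), the costs do not increase. Hence $\|h_i\|\le\sigma<1/2$ and $\nu_i=0$. Every $y$ in (2.9b) lies in the level set and has $\psi(y)\le v_i$. Thus (2.6b), with $\theta=1$, gives

$$v_i-\psi^*\le8\kappa E_i,\qquad\|y-z_i\|_{H_i}^2\le32\kappa E_i.$$

If $E_i=0$, then $x_{i+1}$ solves $\mathbf P$. Otherwise $i$ is contracting, because $32\kappa\le\sigma^{-1/4}$. The result now follows from Lemma 2.4. □

## 3. THE GLOBAL NEWTON METHOD

Reducing the cost need not bring us into the situation of Theorem 2.1, since the level sets of $\psi$ may never become small. We therefore maintain a convex set $P_i$ which contains the solutions. Each Newton step adds to its description one convex quadratic inequality, taken from (2.6b). Let

$$\theta\triangleq\frac1{32\kappa R},\qquad\rho\triangleq\theta^8,\qquad\delta\triangleq\theta^{65}. \tag{3.1}$$

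We have not tried to optimize the exponents.

**Algorithm 3.1 (Global Newton Method).**

*Data:* $X$, $R$.

*Step 0:* Set $i=0$ and $P_0=X$.

*Step 1:* Let $g_i$ be the center of gravity of $P_i+\delta B$, and let $x_i$ be the point of $P_i$ nearest to $g_i$.

*Step 2:* Compute a Newton step of radius $\rho$ at $x_i$, together with $z_i,v_i,\nu_i,H_i,E_i$.

*Step 3:* Set

$$P_{i+1}=\Big\{y\in P_i\ \Big|\ \frac{\theta^2}4\|y-z_i\|_{H_i}^2\le8\kappa E_i+\theta\nu_i\langle h_i,y-z_i\rangle\Big\}. \tag{3.2}$$

*Step 4:* Increase $i$ by one and return to Step 1. □

The output after $k$ iterations, denoted by $\bar z_k$, is the point $z_i$, $i<k$, with the least $v_i$. It costs $k$ evaluations.

**Theorem 3.1:** Suppose that Assumption 2.1 holds. If $J\ge0$ is an integer and

$$k>144\,n\ln(32n^{3/2}R)+20nJ, \tag{3.3a}$$

then

$$\psi(\bar z_k)-\psi^*\le2^{-2^J}V. \tag{3.3b}$$

In particular, relative accuracy $\varepsilon\in(0,1/4]$ is reached in $O(n\ln(2nR)+n\ln\ln(1/\varepsilon))$ iterations, with an absolute implied constant.

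**Proof:** By (2.6a, b), $x^*\in P_i$ for all $i$, so the algorithm is well defined. We say that $i$ is *cutting* if the distance from $x_i$ to $P_{i+1}$ exceeds $2\delta$. The proof has two parts. The first bounds the number of cutting indices, and the second shows that any other index is contracting or yields a solution.

*(a)* We have $\|x_i-g_i\|\le\delta$. Hence, if $i$ is cutting, then $g_i\notin P_{i+1}+\delta B$, and this convex set lies on one side of a hyperplane through $g_i$. By Grünbaum's Theorem [12], either side of a hyperplane through the center of gravity of a convex body holds at most the fraction $1-1/e$ of its volume. Thus

$$\operatorname{vol}(P_{i+1}+\delta B)\le(1-1/e)\operatorname{vol}(P_i+\delta B).$$

All these sets lie between the balls of radii $\delta$ and $R+\delta$ about $x^*$, and $(R+\delta)/\delta\le\theta^{-66}$. The number of cutting indices is therefore at most

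$$\frac{66\,n\ln(1/\theta)}{\ln(e/(e-1))}\le144\,n\ln(1/\theta).$$

*(b)* Suppose that $i$ is not cutting. We omit the subscript $i$ from the data of the step. There is a $\bar y\in P_{i+1}$ with $\|\bar y-x\|\le2\delta$. If $\nu>0$, then $\|h\|=\rho$ and $\langle h,\bar y-z\rangle\le2\delta\rho-\rho^2\le-\rho^2/2$. Whether or not $\nu>0$, (3.2) gives

$$\frac{\theta^2}4\|\bar y-z\|_H^2+\frac12\theta\nu\rho^2\le8\kappa E. \tag{3.4a}$$

For every $y\in P_0$, it follows that

$$8\kappa E+\theta\nu\langle h,y-z\rangle\le8\kappa E+16\kappa RE/\rho\le\theta^{-9}E.$$

We insert this bound into (2.6b), with $y=x^*$, and into (3.2). We obtain

$$v-\psi^*\le\theta^{-10}E,\qquad\|y-z\|_H^2\le4\theta^{-11}E,\quad\forall y\in P_{i+1}. \tag{3.4b}$$

If $E=0$, then $v=\psi^*$. Otherwise, let $b$ and $s=\rho^{2^j}$ be given by Lemma 2.3, with $\sigma=\rho$. By (2.8) and (3.4a),

$$\langle b,\bar y-z\rangle^2\le32\kappa\,\theta^{-2}\rho^{3/4}\le\theta^3\le\tfrac14 .$$

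Since $\langle b,z-x\rangle=1$, we conclude that

$$\tfrac12\le\langle b,\bar y-x\rangle\le2\delta s^{-2}.$$

If $j\le2$, then the right hand side is at most $2\delta\theta^{-64}=2\theta<1/2$, which is impossible. Hence $j\ge3$ and $s^{-1/4}\ge\theta^{-16}$. Since $P_{i+1}$ contains $x^*$ and all later iterates, (3.4b) shows that $i$ is contracting.

By (3.3a) and part *(a)*, more than $20nJ$ of the first $k$ indices are not cutting. Either one of them has $v_i=\psi^*$, or all of them are contracting. In the second case Lemma 2.4 applies, because $\|x_i-x^*\|\le R\le\rho^{-1/4}$, and it gives (3.3b). □

Condition (2.2) is insensitive to the size of a penalty parameter. This lets us treat constraints without any constraint qualification.

**Corollary 3.1:** Suppose that Assumption 2.1 holds and that $\psi\le1$ on $X$. Let $f$ be convex on $X$ and twice continuously differentiable near $X$, and suppose that $f$ satisfies (2.2) and $0\le f\le1$ on $X$. Suppose that the problem

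$$f^*\triangleq\min\{f(x)\mid x\in X,\ \phi(x,t)\le0,\ \forall t\in T\}$$

is feasible. Then for $\varepsilon\in(0,1/4]$, a point $z\in X$ with $f(z)\le f^*+\varepsilon$ and $\psi(z)\le\varepsilon$ can be found in $O(n\ln(2nR)+n\ln\ln(1/\varepsilon))$ iterations.

**Proof:** Apply Theorem 3.1, with relative accuracy $\varepsilon^2/3$, to the family consisting of $f$ and the functions $f+(2/\varepsilon)\phi(\cdot,t)$. This family has the same $M$, and it has $V\le3/\varepsilon$. The output satisfies $f(z)+(2/\varepsilon)\max\{0,\psi(z)\}\le f^*+\varepsilon\le2$, which gives both claims. □

**Comment 3.1:** *(a) Discretization.* The bound (3.3a) does not involve $T$. It holds unchanged when $T$ is replaced by a grid, however fine, and (2.4a) is then a finite convex program.

*(b) Invariance.* John's Theorem [4] states that a symmetric convex body lies between its largest inscribed ellipsoid and $\sqrt n$ times that ellipsoid. If the norm is taken from the largest ellipsoid in $X-X$, then Algorithm 3.1 is invariant under affine changes of variables. The resulting $R$ is within a factor $\sqrt n$ of its least value over all Euclidean norms.

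*(c) Centers of gravity.* These can be avoided. Keep an ellipsoid containing $P_i+\delta B$, and apply steps of the ellipsoid method [15] until its center is within $\delta$ of $P_i$. Use this center as $g_i$. Every cutting index forces at least one such step, so the first term of (3.3a) is multiplied by $O(n)$ and the second is unchanged.

*(d) Unknown $M$.* Run the algorithm with $R=2^J$ for $J=J_0,2J_0,4J_0,\dots$, where $J_0=\lceil\ln(2n)\rceil$. In each run, scale $X$ to have diameter $R$, and stop when (3.3a) holds or $P_i$ is empty. Evaluate $\psi$ at the outputs and keep the best. A run costs $O(nJ)$ evaluations and is valid once $2^J\ge MD$, so the order of the bound is preserved. □

## 4. SELF-CONCORDANT PROBLEMS

A closed convex function $\phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with open domain is *self-concordant* if it is of class $C^3$ there and $|\phi'''(x)[d,d,d]|\le2\|d\|_x^3$, where $\|d\|_x^2\triangleq\langle d,\phi''(x)d\rangle$. We need three facts from [16, Chapter 2]. The null space of $\phi''(x)$ does not depend on $x$, and

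$$|\phi'''(x)[u,d,d]|\le2\|u\|_x\|d\|_x^2, \tag{4.1a}$$

$$\phi(x+d)\le\phi(x)+\langle\nabla\phi(x),d\rangle-\|d\|_x-\ln(1-\|d\|_x)\quad\text{if }\|d\|_x<1. \tag{4.1b}$$

In this section we minimize $\psi$ over $\mathbb R^n$, and we replace Assumption 2.1 by the following hypothesis.

**Assumption 4.1:** $T$ is a compact metric space, and each $\phi(\cdot,t)$ is self-concordant and nonnegative. Wherever $\psi(x)<\infty$, the values, gradients and Hessians are continuous in $t$. We are given $x_0$ and $\Lambda\ge1$ with $\psi(x_0)\le\Lambda$. An evaluation at a point with $\psi(x)=\infty$ returns a hyperplane separating $x$ from the domain of $\psi$. □

**Lemma 4.1:** Let $\phi\ge0$ be self-concordant, and let $\phi(x)\le A$, where $A\ge1$.

*(a)* If $\phi(y)\le A$, then $\|y-x\|_x\le e^{4A+2}$, and $\|d\|_y\le e^{4A+2}\|d\|_x$ for all $d$.

*(b)* If $\|d\|_x\le1/(2A+1)$, then $\phi(x+d)\le\phi(x)+1$.

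**Proof:** *(a)* Let $\varphi(s)\triangleq\phi(x+s(y-x))\in[0,A]$ and $\omega\triangleq\sqrt{\varphi''}$, for $s\in[0,1]$. We claim that $\int_0^1\omega\le4A+2$. Either $\omega\equiv0$, and the claim is trivial, or $\omega>0$ throughout. In the second case $u\triangleq\varphi'/\omega$ satisfies

$$\varphi'=u\omega,\qquad u'\ge(1-|u|)\,\omega .$$

Thus $u$ can cross $\pm1/2$ only upward. Hence $[0,1]$ splits into three consecutive intervals, possibly empty, on which $u<-1/2$, $|u|\le1/2$ and $u>1/2$. By the two displayed relations, the integrals of $\omega$ over them are at most $2A$, $2$ and $2A$. This proves the claim.

The bound on $\|d\|_y$ follows by integrating (4.1a) along the segment. When $\omega>0$, we also have $|(1/\omega)'|\le1$. Then $\omega(s)\ge\omega(0)/(1+s\omega(0))$, so that $\ln(1+\|y-x\|_x)\le4A+2$.

*(b)* Let $d'=(A+\frac12)d$, so that $\|d'\|_x\le1/2$. By (4.1b), $\phi(x+d')+\phi(x-d')\le2\phi(x)+\frac12$. Since $\phi\ge0$, we get $\phi(x+d')\le\phi(x)+A+\frac12$. Convexity gives the result. □

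Let $N(d)\triangleq\max_t\|d\|_{\phi_{xx}(x_0,t)}$. Along a direction with $N(d)=0$, every $\phi(\cdot,t)$ is affine and nonnegative, and hence constant. We factor out these directions and assume that $N$ is a norm. With $\alpha\triangleq e^{4\Lambda+10}$, John's Theorem provides a Euclidean norm such that

$$2\alpha N(d)\le\|d\|\le2\sqrt n\,\alpha N(d). \tag{4.2}$$

We set $R\triangleq4\sqrt n\,\alpha^2$, and define $\theta,\rho,\delta$ by (3.1). These choices are affine invariant.

**Algorithm 4.1 (Newton Method for Self-Concordant Problems).** Proceed as in Algorithm 3.1, starting from $P_0=x_0+(R/2)B$, with the following change after Step 1.

If $\psi(x_i)\le\Lambda+1$, perform Steps 2 and 3, omitting the constraint $x+h\in X$ from (2.4a).

Otherwise, obtain from the evaluation a unit vector $a$ such that $\langle a,y-x_i\rangle\le0$ whenever $\psi(y)\le\Lambda+1$. When $\psi(x_i)<\infty$, the normalized gradient of a maximizing $\phi(\cdot,t)$ will do. Set $P_{i+1}=\{y\in P_i\mid\langle a,y-x_i\rangle\le-3\delta\}$ and go to Step 4. □

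**Theorem 4.1:** Suppose that Assumption 4.1 holds and that $\varepsilon\in(0,1/4]$. Then Algorithm 4.1 finds a point $z$ with $\psi(z)-\psi^*\le\varepsilon$ in

$$O\big(n(\Lambda+\ln n+\ln\ln(1/\varepsilon))\big) \tag{4.3}$$

evaluations, with an absolute implied constant.

**Proof:** Let $X\triangleq\{x\mid\psi(x)\le\Lambda+2\}$. By Lemma 4.1 *(a)* and (4.2), we have $X\subset P_0$, and $\|d\|_{\phi_{xx}(x,t)}\le\|d\|/2$ for all $x\in X$ and $t\in T$. Hence (4.1a) implies (2.2) with $M=1$. Since $\rho<1/R$, Lemma 4.1 *(b)* gives

$$\psi(x+d)\le\psi(x)+1\quad\text{whenever }\psi(x)\le\Lambda+1,\ \|d\|\le\rho. \tag{4.4}$$

Thus Assumption 2.1 holds on $X$, with $V\le\Lambda+2$, and the omitted constraint is redundant.

By (4.4), $\psi(x^*+3\delta a)\le\Lambda+1$ for every unit vector $a$. Therefore an iteration with $\psi(x_i)>\Lambda+1$ keeps $x^*$ in $P_{i+1}$, and its index is cutting. The proof of Theorem 3.1 uses (2.6b) only for $y=x^*$, and it uses of $P_0$ only that it contains $X$ and has diameter at most $R$. It therefore applies without change. Taking $J=\lceil\log_2\log_2((\Lambda+2)/\varepsilon)\rceil$ in (3.3a) gives (4.3). □

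## 5. A WORST CASE EXAMPLE

We now show that the factor $n$ is necessary in every term of these bounds. A *deterministic method* is any rule which chooses each evaluation point in $\mathbb R^n$, and finally its output, as a function of the earlier answers. It may know $X$, $T$ and the constants of the class.

Our example is a chain of $n/2$ polygons in the plane. One side of each polygon is slightly displaced, and finding the displacement is a root finding problem. The last digits of the root determine which side of the next polygon matters, so the root finding problems must be solved one after another.

Let $n=2p$, let $\tau\in(0,1]$, let $m\ge1$ be an integer, and let $Q\triangleq nm+3$. Below, $C$ denotes absolute constants whose value may change from line to line.

We begin with the sides. Let

$$F(z)\triangleq z^2+20\int_0^{z/\tau}\big(y+\sqrt{1+y^2}\,\big)\,dy,\qquad r(z)\triangleq\sqrt{z^2+\tau^2}. \tag{5.1a}$$

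The integral term $F_0$ satisfies $F_0'=rF_0''$, $F_0''\ge10/r^2$ and $F_0'''=20/r^3$. Hence

$$|F'|\le rF'',\qquad F''\ge10/r^2,\qquad|F'''|\le2F''/r. \tag{5.1b}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For a constant $\gamma\in(0,1/4]$, define

$$\ell_0\triangleq Q^{-2},\qquad\ell_{k+1}\triangleq\frac{\gamma\,\ell_k^3}{\max\{\ell_k,\tau\}^2},\qquad\eta\triangleq\ell_{m+1}. \tag{5.2a}$$

Let $\beta_0=1,\beta_1,\dots,\beta_{m+1}$ be any numbers with $|\beta_{k+1}-\beta_k|\le\ell_{k+1}$, and put

$$\zeta(s)\triangleq s-1-\sum_{k=0}^m(\beta_{k+1}-\beta_k)\,\chi\Big(\frac{s-\beta_k}{\ell_k}\Big),\qquad f\triangleq F\circ\zeta. \tag{5.2b}$$

We call $f$ a *wall*, $\beta_{m+1}$ its *root*, and $I_k\triangleq(\beta_k-\ell_k,\beta_k+\ell_k)$ its $k$th *window*. Each window lies in the middle half of the preceding one. The *plain* wall has all $\beta_k=1$.

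**Lemma 5.1:** If $\gamma$ is a sufficiently small absolute constant, then every wall is convex and satisfies

$$|f'''|\le(5/\tau)f'',\qquad|f'''|\le2(f'')^{3/2},\qquad f\ge-100-20\ln(1/\tau). \tag{5.3}$$

At its root, $f=0$ and $f'=20/\tau$. Furthermore, $f\le0$ between $-2$ and the root, and $f\le41/\tau^2$ on $[-2,2]$.

**Proof:** Outside the zones $\ell_k/2<|s-\beta_k|<\ell_k$, we have $\zeta'=1$ and $\zeta''=\zeta'''=0$. In the $k$th zone only the $k$th term of the sum in (5.2b) varies, and $|\zeta|\le2\ell_k$. Hence $r=r(\zeta(s))\le3\max\{\ell_k,\tau\}$ there. By (5.2a), for small $\gamma$ we have everywhere

$$|\zeta'-1|\le0.1,\qquad|\zeta''|\le0.1/r,\qquad|\zeta'''|\le0.1/r^2 .$$

The chain rule and (5.1b) now give

$$f''\ge0.7F''\ge7/r^2,\qquad|f'''|\le3.1F''/r\le5f''/r.$$

The first two inequalities in (5.3) follow.

For $z\ge0$ we have $F(z)\ge0$. For $y\le0$, the integrand in (5.1a) lies between $1/(1+2|y|)$ and $1/(1+|y|)$. Thus, for $z\le0$,

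$$z^2-20\ln(1+|z|/\tau)\le F(z)\le z^2-10\ln(1+2|z|/\tau).$$

Since $\ln(1+|z|/\tau)\le|z|+\ln(1/\tau)$, the third inequality in (5.3) follows. We also get $f(-2)=F(-3)<0$. Near the root, $\zeta(s)=s-\beta_{m+1}$. Finally, $f(2)=F(1)\le41/\tau^2$. Convexity gives the remaining claims. □

Next we link the polygons. Write $x=(x^1,\dots,x^p)$ with $x^j\in\mathbb R^2$, put $x^0\triangleq0$, and let $X\triangleq\{x\mid\|x^j\|\le2,\ \forall j\}$. Let $u_q\triangleq(\cos\frac{2\pi q}Q,\sin\frac{2\pi q}Q)$ for $0\le q<Q$. With $K\triangleq2\pi Q/\eta$, define for $\xi\in\mathbb R^2$

$$\vartheta(\xi)\triangleq\frac{K\|\xi\|^2-\sin(K\|\xi\|^2)}Q,\qquad U(\xi)\triangleq2(\cos\vartheta(\xi),\sin\vartheta(\xi)). \tag{5.4a}$$

If $Q\|\xi\|^2/\eta$ is an integer congruent to $q$ modulo $Q$, then $U(\xi)=2u_q$ and $U'(\xi)=0$. Let

$$G(x)\triangleq\sum_{j=1}^pw^j\,\|x^j-U(x^{j-1})\|^2,\qquad w\triangleq\gamma_1/K^2, \tag{5.4b}$$

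where $w^j$ is the $j$th power of $w$, and let $\|d\|_W^2\triangleq\sum_jw^j\|d^j\|^2$.

For $\|\xi\|\le2$ we have $\|U'\|\le CK$ and $\|U''\|\le CK^2$. Hence, on $X$, the second derivative of the $j$th square in (5.4b) in a direction $d$ is at least $\|d^j\|^2-CK^2\|d^{j-1}\|^2$. We fix an absolute constant $\gamma_1\le1/100$ so small that on $X$,

$$G''\succeq\tfrac12W,\qquad\|\nabla_{x^j}G\|\le9w^j,\qquad0\le G\le1 .$$

For $y\in X$, define the convex quadratic

$$G_y(x)\triangleq G(y)+\langle\nabla G(y),x-y\rangle+\tfrac14\|x-y\|_W^2 .$$

Then $\max_{y\in X}G_y=G$ on $X$, and $G_y\ge-81\sum_jw^j\ge-1$ on $\mathbb R^n$.

Given walls $f_{jq}$, $1\le j\le p$, $0\le q<Q$, we take as the functions $\phi(\cdot,t)$

$$A+G_y(x)\quad\text{and}\quad A+G_y(x)+f_{jq}(\langle u_q,x^j\rangle), \tag{5.5}$$

where $A\triangleq101+20\ln(1/\tau)$. The index set is the product of $X$ with a finite set. By Lemma 5.1, Assumption 2.1 holds with

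$$MD\le15\sqrt n/\tau,\qquad V\le42/\tau^2,$$

and Assumption 4.1 holds with $x_0=0$ and $\Lambda=A+1$.

**Lemma 5.2:** Let $q_1=0,q_2,\dots,q_p$ be indices such that $f_{jq}$ is plain for $q\ne q_j$, and let $r_j$ be the root of $f_{jq_j}$. Suppose that for $j<p$, the number $Qr_j^2/\eta$ is an integer congruent to $q_{j+1}$ modulo $Q$. Then the point $x^*=(r_1u_{q_1},\dots,r_pu_{q_p})$ satisfies

$$\psi(x)-\psi(x^*)\ge\tfrac14\|x-x^*\|_W^2,\quad\forall x\in\mathbb R^n, \tag{5.6}$$

and $\psi(0)-\psi(x^*)\le1$.

**Proof:** We have $|r_j-1|<Q^{-2}$ and $\cos(2\pi/Q)\le1-8Q^{-2}$. Hence $r_j\langle u_q,u_{q_j}\rangle\in[-2,1]$ for $q\ne q_j$, and every wall is nonpositive at $x^*$. The same is true at $0$. Thus $\psi=A+G$ at both points, which gives the last claim.

By the remark following (5.4a), $\nabla_{x^j}G(x^*)=-2w^j(2-r_j)u_{q_j}$. The numbers $\mu_j\triangleq\tau w^j(2-r_j)/10$ are positive, and their sum is less than one. Therefore

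$$\psi(x)\ge A+G_{x^*}(x)+\sum_j\mu_jf_{jq_j}(\langle u_{q_j},x^j\rangle).$$

At $x^*$ the right hand side equals $\psi(x^*)$ and has zero gradient. Its Hessian is everywhere at least $W/2$. This proves (5.6). □

**Theorem 5.1:** There are absolute constants $c_0,C_0>0$ such that the following hold for every even $n$ and every deterministic method.

*(a)* Suppose that $R\ge15\sqrt n$ and $\ln(1/\varepsilon)\ge C_0(n\ln R)^8$. Then on some problem satisfying Assumption 2.1 with $MD\le R$, the method needs at least

$$c_0\,n\big(\ln(2nR)+\ln\ln(1/\varepsilon)\big)$$

evaluations to reach relative accuracy $\varepsilon$.

*(b)* Suppose that $\Lambda\ge102$ and $\ln(1/\varepsilon)\ge C_0(n\Lambda)^8$. Then on some problem satisfying Assumption 4.1, the method needs at least

$$c_0\,n\big(\Lambda+\ln n+\ln\ln(1/\varepsilon)\big)$$

evaluations to reach absolute accuracy $\varepsilon$. This problem has finite-valued functions and $\psi(x_0)-\psi^*\le1$.

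**Proof:** We first construct walls which resist $pm$ queries, and then choose $m$ and $\tau$. If the method stops after fewer than $pm$ evaluations, we treat its output as all the remaining queries.

Say that a query $x$ *probes* $(j,q)$ if $|\langle u_q,x^j\rangle-1|<Q^{-2}$. For each $j$, a query probes at most two indices $q$. Indeed, the probed $u_q$ lie in a strip of width at most $4Q^{-2}$. A triangle formed by three of the $u_q$ has sides at least $4/Q$ and circumradius one, so its heights, and hence its width, are at least $8Q^{-2}$.

Divide the queries into $p$ phases of $m$ queries each. At the start of phase $j$ we have an index $q_j$ such that $(j,q_j)$ has never been probed, with $q_1=0$. During phase $j$ we modify only the wall $f_{jq_j}$. Walls not yet modified are treated as plain.

At query $k$ of the phase, $0\le k<m$, the choices $\beta_{k+1}=\beta_k\pm\ell_{k+1}$ give two disjoint windows $I_{k+1}$. We select one which does not contain $\langle u_{q_j},x^j\rangle$, and we answer using the terms $0,\dots,k$ of (5.2b). The later terms vanish outside $I_{k+1}$, together with their derivatives. Hence they change neither this answer nor any earlier one.

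At the end of a phase $j<p$, at most $2pm<Q$ of the pairs $(j+1,q)$ have been probed. We let $q_{j+1}$ be an index which has not. As $\beta_{m+1}$ ranges over $[\beta_m-\eta,\beta_m+\eta]$, the number $Q\beta_{m+1}^2/\eta$ covers an interval of length at least $2Q$. We can therefore choose the root $\beta_{m+1}$ as Lemma 5.2 requires. At the end of phase $p$ we take $\beta_{m+1}=\beta_m$.

All answers agree with the resulting problem. The last query lies outside the window $I_m$ of the last wall, so $|\langle u_{q_p},x^p\rangle-r_p|\ge\ell_m\ge\eta$. By (5.6), a method which uses fewer than $pm$ evaluations returns a point with

$$\psi(x)-\psi^*\ge w^p\eta^2/4\ge\varepsilon_0\max\{1,V\},\qquad\varepsilon_0\triangleq\tau^2w^p\eta^2/168. \tag{5.7}$$

It remains to choose $m$. Let $\lambda\triangleq1+\ln(1/\tau)$, and take $m=m_1+m_2$, where

$$m_1\triangleq\Big\lfloor\frac{\ln(1/\tau)}{\ln(1/\gamma)}\Big\rfloor,\qquad m_2\triangleq\Big\lceil\tfrac14\ln\ln(1/\varepsilon)\Big\rceil .$$

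Let $k_1$ be the first index with $\ell_{k_1}<\tau$. Since $\ell_{k_1}=\gamma^{k_1}Q^{-2}$, we have $k_1\ge m_1-2\ln Q$ and $\ell_{k_1}\ge\gamma\tau Q^{-2}$. For $k\ge k_1$, the recursion (5.2a) cubes the number $\sqrt\gamma\,\ell_k/\tau$. Consequently,

$$\ln(1/\eta)\le\ln(1/\tau)+3^{\,m_2+1+2\ln Q}\ln(Q^2\gamma^{-3/2})\le CQ^3\,3^{m_2}.$$

Since $p\le Q\le Cn\lambda m_2$, it follows that

$$\ln(1/\varepsilon_0)\le CQ^4\,3^{m_2}\le C(n\lambda)^4\sqrt{\ln(1/\varepsilon)} .$$

Thus $\varepsilon_0>\varepsilon$ whenever $\ln(1/\varepsilon)\ge C_0(n\lambda)^8$, with $C_0$ large enough. In that case, by (5.7), the number of evaluations needed is at least

$$pm\ge C^{-1}n\big(\lambda+\ln\ln(1/\varepsilon)\big). \tag{5.8}$$

For *(a)* take $\tau=15\sqrt n/R$, so that $\lambda\le\ln R$. For *(b)* take $\tau=e^{-(\Lambda-102)/20}$, so that $\Lambda/102\le\lambda\le\Lambda$. In both cases $\ln\ln(1/\varepsilon)\ge8\ln n$, and (5.8) gives the stated bound. □

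**Comment 5.1:** Part *(b)* shows that $\Lambda$ cannot be replaced in (4.3) by the initial gap $\psi(x_0)-\psi^*$, although this is possible for a single function. Note also that the functions (5.5) are smooth and strongly convex. There is no conflict with the order 3/2 of [18], because their modulus of convexity, $w^p/2$, is so small that the estimate of [18] takes effect only at an extremely small distance from the solution. □

## 6. CONCLUSION

For convex minimax problems with quasi-self-concordant data on a compact set, or with nonnegative self-concordant data, we have obtained a doubly logarithmic bound on the number of Newton steps without any regularity condition at the solution. The order of convergence which can be guaranteed uniformly over either class is $1+\Theta(1/n)$, whereas the asymptotic order on an individual strongly convex problem is at least 3/2. In the ranges of Theorem 5.1, our bounds are optimal among deterministic methods.

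Our constants are far too large for direct practical use, and our bounds concern the regularized step (2.4a), not the unmodified method of [18]. We have not determined the complexity at moderate accuracy or that of randomized methods.
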